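\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\I}{\mathcal I}
\newcommand{\Ou}{\mathcal O}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dia}{\hfill$\diamond$}

\begin{document}

\title{\LARGE\bf A Complexity Dichotomy for Minimum Cost Input/Output Design in Networks of Heterogeneous Linear Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large systems are usually assembled from a few types of dynamic components. Their dynamics matrices then have dependent entries, and the polynomial algorithms for minimum cost actuator placement in structural systems no longer apply. We determine when the problem remains tractable. Fix a finite library of minimal, strictly proper, multivariable components. Copies are coupled by links with free gains, and actuators are placed on input ports to obtain generic controllability. We assume that parameter-dependent modes are controllable from each port, and that a component with an identically zero transfer entry has all its input ports connected. Both assumptions are automatic for single-input components. We attach to the library an integer $\Delta$, computed by linear programming from ranks of Rosenbrock matrices. If $\Delta\le1$, a minimum cost placement can be found in polynomial time. If $\Delta\ge2$, the problem is NP-hard even for unit costs, and its best approximation ratio is $\Theta(\log\Delta)$ unless P$=$NP. In particular, one generic component type is tractable and two are NP-hard. We also prove a dichotomy for circuits of two-terminal elements with free magnitudes, under which all libraries of elements of order at most two are tractable.
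\end{abstract}

\section{Introduction}

Deciding where to install actuators and sensors is one of the first steps in the design of a control system. For a numerical dynamics matrix, it is NP-hard to find the fewest state variables whose actuation gives controllability~\cite{Olshevsky}. The situation is better for structural systems~\cite{Lin}, whose nonzero entries are independent free parameters. Pequito, Kar and Aguiar~\cite{PKA} showed that a placement of minimum cost can then be computed in polynomial time, for arbitrary state-dependent costs.

The applications envisaged in~\cite{PKA} are infrastructures made of many heterogeneous dynamic components. In such systems the coupling strengths may well be independent unknowns. The components, however, obey known laws, and the same law recurs throughout the network. Poles are therefore repeated and may be cancelled by zeros, so a structurally controllable placement can fail for every value of the couplings. We ask for which collections of components the placement problem is still tractable.

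A \emph{type} $t$ is a system $\dot x=A_t(p)x+B_t(p)v$, $y=C_t(p)x$ with $n_t\ge1$ states. Its matrices are real polynomials in a parameter vector $p$, which may be absent. The columns of $B_t$ and the rows of $C_t$ are nonzero, and are indexed by the \emph{input ports} $\I_t$ and the \emph{outputs} $\Ou_t$. A \emph{fixed pole} of $t$ is a number that is an eigenvalue of $A_t(p)$ for all $p$. A \emph{library} $\mathcal L$ is a finite set of types.

A \emph{network} consists of finitely many \emph{components} and a set of \emph{links}. Each component is a copy of a type with its own parameter vector. Writing $\I$ and $\Ou$ for the sets of all input ports and outputs, a link is a pair in $\Ou\times\I$. If dedicated actuators are placed on $S\subseteq\I$, the network evolves as
\begin{equation}\label{net}
\dot x=(A+BWC)x+B_Su .
\end{equation}
Here $A,B,C$ are block diagonal, $B_S$ consists of the columns indexed by $S$, and $W$ has one free entry per link and zeros elsewhere. The placement $S$ is \emph{feasible} if \eqref{net} is controllable for almost all parameters and gains. For these networks we make two standing assumptions.

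\begin{assumption}\label{A1}
For each type and almost all $p$, the triple $(A_t,B_t,C_t)$ is controllable and observable, and every eigenvalue that is not a fixed pole is controllable from each single input port.\dia
\end{assumption}

\begin{assumption}\label{A2}
If the transfer matrix of a component has an identically zero entry, then each input port of that component receives a link.\dia
\end{assumption}

Assumption~\ref{A1} is just minimality if the type has no parameters or has a single input. Assumption~\ref{A2} places no restriction on components with a single input or a single output.

\subsection*{\underline{Problem Statement}}

The library is fixed. An instance consists of a network and a rational cost $c_i\ge0$ for each $i\in\I$.
\begin{itemize}
\item[$\mathcal P_1$] Among the feasible placements with the fewest actuators, find one that minimizes $\sum_{i\in S}c_i$.
\item[$\mathcal P_2$] Among all feasible placements, find one that minimizes $\sum_{i\in S}c_i$.
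\end{itemize}
For the library consisting of the integrator $1/s$, system \eqref{net} is a structural system with dynamics matrix $W$. We then recover the two problems of~\cite{PKA}, with dedicated inputs.

\begin{remark}\label{dual}
Placing sensors on outputs to obtain observability is the same problem for the transposed library and the reversed links. All results apply to it under the transposed assumptions.\dia
\end{remark}

Much is known about \emph{testing} a given placement. Criteria for systems with dependent parameters go back to Corfmat and Morse~\cite{CM} and to the fixed mode test of Anderson and Clements~\cite{AC}. Matroid versions were developed by Murota~\cite{Murota} and, for networks of heterogeneous subsystems, by Zhang and Zhou~\cite{ZZ}.

Less is known about \emph{optimizing} the placement. Networks of identical single-input single-output (SISO) nodes were related to structural systems by Commault and Kibangou~\cite{CK}. The effect of several kinds of nodal dynamics on the number of control signals was studied in~\cite{Zhao}. For descriptor systems, matroid intersection was used for input selection in~\cite{Clark}, and hardness of dedicated input selection was shown in~\cite{TS}. The hardness results for numerical systems~\cite{Olshevsky,BJ} let the reduction choose the entire spectrum and the eigenvectors, neither of which is possible with a fixed library and generic gains. Other extensions of~\cite{PKA}, such as~\cite{Dey}, keep the entries independent; see~\cite{Survey} for a survey. We know of no earlier classification of the problem by its components, in the way that Schaefer~\cite{Schaefer} classified satisfiability by its clauses.

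Our main contribution is such a classification, under Assumptions~\ref{A1} and~\ref{A2}. It is governed by one integer $\Delta=\Delta(\mathcal L)$.
\begin{itemize}
\item If $\Delta\le1$, then $\mathcal P_1$ and $\mathcal P_2$ are solvable in polynomial time. For every library, $\mathcal P_2$ can be approximated within $1+\ln(\Delta+1)$ (Theorem~\ref{easy}).
\item If $\Delta\ge2$, then both problems are NP-hard for unit costs. They are NP-hard to approximate within some constant greater than one and, for large $\Delta$, within $\frac12\ln\Delta-O(\ln\ln\Delta)$ (Theorem~\ref{hard}).
\end{itemize}
The polynomial solvability proved in~\cite{PKA} is one instance of the first case, which also contains networks of identical generic multivariable agents. The second case already contains the library $\{1/s,\,1/(s+1)\}$. Finally, we classify $\mathcal P_2$ for two-terminal elements with free magnitudes coupled by Kirchhoff's laws, where the corresponding threshold is two (Theorem~\ref{circ}).

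Section~\ref{prelim} defines $\Delta$ and lists the results that we quote. Section~\ref{main} contains the theorems and their proofs. Section~\ref{ex} gives examples, and Section~\ref{concl} concludes.

\section{Preliminaries and Terminology}\label{prelim}

For $X\subseteq\I$, let $N(X)$ be the set of outputs linked to some port in $X$. For an output $y$, let $\I(y)$ be the set of input ports of the same component whose transfer function to $y$ is not identically zero. By minimality, each $\I(y)$ is nonempty and each input port lies in some $\I(y)$.

The \emph{output digraph} $\mathcal D$ has vertex set $\Ou$, and an edge $(y',y)$ whenever $y'\in N(\I(y))$. As in~\cite{PKA}, a strongly connected component (SCC) with no incoming edge is called \emph{non-top linked}. The \emph{root set} of such an SCC $Y$ is $\bigcup_{y\in Y}\I(y)$. A placement $S$ meets every root set if and only if every output is reachable in $\mathcal D$ from some $y$ with $\I(y)\cap S\ne\emptyset$.

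Let $\Lambda\subset\mathbb C$ be the finite set of fixed poles of the types in $\mathcal L$. A \emph{configuration} is a triple $(t,X,Y)$ with $X\subseteq\I_t$ and $Y\subseteq\Ou_t$. Its \emph{defect} at $\lambda\in\Lambda$ is
\begin{equation}\label{defect}
\delta_\lambda(t,X,Y)=n_t-\rank\begin{bmatrix}\lambda\mathbb I-A_t&(B_t)_{\I_t\setminus X}\\ (C_t)_Y&0\end{bmatrix},
\end{equation}
where $(C_t)_Y$ consists of the rows indexed by $Y$ and the rank is the one attained for almost all $p$. For $X\subseteq\I$ and $Y\subseteq\Ou$ in a network, $\delta_\lambda(X,Y)$ is the sum of the defects of the configurations induced on the components. Equivalently, it is given by \eqref{defect} for the block diagonal triple $(A,B,C)$.

Regard $\delta_\lambda$ as an integer vector indexed by the configurations. A pole $\mu$ is \emph{dominated} by $\Lambda'\subseteq\Lambda$ if
\begin{equation}\label{dom}
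\delta_\mu\le\sum_{\lambda\in\Lambda'}\theta_\lambda\delta_\lambda\quad\text{entrywise, for some }\theta\ge0 .
\end{equation}
Starting from $\Lambda$, repeatedly discard a pole that is dominated by the other remaining poles. The poles left at the end are called \emph{essential} and form the set $\Lambda^*$. Thus $\Lambda^*$ dominates every pole, and no $\mu\in\Lambda^*$ is dominated by $\Lambda^*\setminus\{\mu\}$.

A port $i\in\I_t$ is \emph{active} at $\lambda$ if $\delta_\lambda(t,\I_t\setminus\{i\},\Ou_t)<0$. This means that $\lambda$ is not an invariant zero of the system from $i$ to all outputs of $t$. We define
\[
\Delta(\mathcal L)=\max_{t\in\mathcal L,\ i\in\I_t}\big|\{\lambda\in\Lambda^*:\ i\text{ is active at }\lambda\}\big| .
\]
Remark~\ref{unique} shows that the order of the discards does not affect $\Delta$.

We use the following published results. A \emph{polymatroid function} is an integer-valued, nondecreasing, submodular set function $f$ with $f(\emptyset)=0$. It is assumed to be computable in polynomial time.
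\begin{enumerate}
\item[F1.] For a polymatroid function $f$, the sets $T$ with $|X|\le f(X)$ for all $X\subseteq T$ are the independent sets of a matroid, and independence can be tested in polynomial time. Given such tests for two matroids, a common independent set of maximum weight can be found in polynomial time~\cite{Schrijver}.
\item[F2.] If $f$ is a polymatroid function on $E$ with $f(\{e\})\le k$ for all $e$, then the greedy algorithm finds a set $S$ with $f(S)=f(E)$ whose cost is within a factor $1+\ln k$ of the minimum~\cite{Wolsey}.
\item[F3.] Given pairs of rational vectors with costs, one can find in polynomial time a cheapest set of pairs whose vectors form a basis of the ambient space, if there is one. This is weighted linear matroid parity~\cite{IK}.
\item[F4.] For some $\varepsilon>0$, given triples in a product of three sets of size $q$, it is NP-hard to distinguish between the existence of $q$ disjoint triples and the nonexistence of $(1-\varepsilon)q$ disjoint triples~\cite{Petrank}.
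\item[F5.] For some constant $K$ and every sufficiently large $b$, it is NP-hard to approximate minimum dominating set within $\ln b-K\ln\ln b$ in graphs of maximum degree at most $b$~\cite{CC}.
\end{enumerate}

\section{Main Results}\label{main}

Feasibility amounts to meeting the root sets and satisfying one matroid constraint per pole. The difficulty is that some of these constraints imply others in every network, and only those that remain can cause hardness. We show that the linear inequalities \eqref{dom} describe these implications exactly. Dominated poles can be ignored (Lemma~\ref{crit}), and Farkas' lemma turns each essential pole into a network that isolates it (Lemma~\ref{gadget}). The first fact gives the algorithms and the second gives the reductions.

\subsection{Intermediate Results}

\begin{lemma}\label{props}
For every network and $\lambda\in\Lambda$, there is a matroid on $\I\cup\Ou$ of rank $|\I|$ whose rank function $r_\lambda$ satisfies $\delta_\lambda(X,Y)=|X|-r_\lambda(X\cup Y)$. Consequently:
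\begin{enumerate}
\item adding a port to $X$ raises $\delta_\lambda$ by $0$ or $1$, and adding an output to $Y$ lowers it by $0$ or $1$;
\item $\delta_\lambda(\emptyset,\emptyset)=\delta_\lambda(\I,\Ou)=0$, and hence $\delta_\lambda(X,\Ou)\le0$ for all $X$;
\item if adding an output $y$ lowers some defect at $\lambda$, then $\delta_\lambda(\emptyset,\{y\})=-1$;
\item adding a port that is not active at $\lambda$ never changes $\delta_\lambda$.\dia
\end{enumerate}
\end{lemma}

\begin{proof}
Fix generic parameters, and let $n$ be the number of states. By controllability, the space $\{(x,v):(\lambda\mathbb I-A)x=Bv\}$ has dimension $|\I|$. Represent a port $i$ by the functional $v_i$ on this space, and an output $y$ by the functional $C_yx$. The common kernel of the functionals in $X\cup Y$ is isomorphic to the right kernel of the matrix in \eqref{defect}, which has dimension $|\I|-|X|+\delta_\lambda(X,Y)$. This gives the formula. By observability, the common kernel of all the functionals is zero, so the matroid has rank $|\I|$.

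Items 1--3 follow directly. If $i$ is not active, then $r_\lambda((\I\setminus\{i\})\cup\Ou)=|\I|-1$. So $i$ is outside the span of all other elements, which gives item 4.
\end{proof}

\begin{remark}\label{unique}
If $\lambda$ is a fixed pole of $t$, then $\delta_\lambda(t,\I_t,\emptyset)>0$, and Lemma~\ref{props} gives $\delta_\lambda(t,\emptyset,\Ou_t)<0$. Thus the form $\delta\mapsto\sum_t\delta(t,\emptyset,\Ou_t)$ is negative on every $\delta_\lambda$. The cone generated by the $\delta_\lambda$ and the nonpositive vectors is therefore pointed, and $\Lambda^*$ consists of one pole for each extreme ray that contains some $\delta_\lambda$. Activity depends only on the ray, so $\Delta$ is well defined.\dia
\end{remark}

\begin{lemma}\label{roots}
Any two root sets are equal or disjoint.\dia
\end{lemma}

\begin{proof}
Let $y_1,y_2$ lie in different non-top linked SCCs, with $\I(y_1)\cap\I(y_2)\neq\emptyset$. No port in this intersection receives a link, because the origin of the link would lie in both SCCs. By Assumption~\ref{A2}, both $\I(y_1)$ and $\I(y_2)$ then consist of all input ports of the component. So $y_1$ and $y_2$ have no incoming edges, their SCCs are singletons, and the two root sets coincide.
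\end{proof}

With $\Lambda$ in place of $\Lambda^*$, the next criterion is a variant of those in~\cite{CM,AC,ZZ}. We include a proof that covers our parameter-dependent types.

\begin{lemma}\label{crit}
A placement $S$ is feasible if and only if
\begin{enumerate}
\item[(a)] $S$ meets every root set, and
\item[(b)] $\delta_\lambda(X,N(X))\le0$ for all $\lambda\in\Lambda^*$ and all $X\subseteq\I\setminus S$.\dia
\end{enumerate}
\end{lemma}

\begin{proof}
Summing \eqref{dom} over the components shows that (b) is equivalent to the same condition for all $\lambda\in\Lambda$. Let $R_\lambda(X,Y)$ be the matrix in \eqref{defect} for the whole network, which has $n$ states.

\emph{Necessity.} Suppose that $S$ misses the root set of an SCC $Y$. The outputs in $Y$ depend only on the ports in this root set, and these ports are driven only by $Y$. Starting from the zero state, the outputs in $Y$ therefore vanish for every control. The reachable subspace lies in $\ker C_Y\ne\mathbb R^n$, so $S$ is not feasible.

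Next suppose that $\delta_\lambda(X,Y)>0$, where $X\cap S=\emptyset$ and $Y=N(X)$. Every column of $[\lambda\mathbb I-A-BWC,\ B_S]$ lies in the column space of $[\mathbb I,\ -B_XW_{X,Y}]\,R_\lambda(X,Y)$. This product has rank less than $n$, so the Hautus test fails at $\lambda$.

\emph{Sufficiency.} Fix component parameters for which Assumption~\ref{A1} holds, the ranks at $\Lambda$ are generic, and no further transfer entry vanishes identically. We also require that an eigenvalue $\lambda\notin\Lambda$ of one component is neither an eigenvalue of another component nor a zero of one of its nonzero transfer entries. Almost all parameters qualify. For the last requirement this follows from Fubini's theorem, because a given $\lambda\notin\Lambda$ is an eigenvalue of $A_t(p)$ only for a null set of $p$.

Using these numerical matrices, define $\delta_\lambda$ by \eqref{defect} for all $\lambda\in\mathbb C$. A component of type $t$ with transfer matrix $G$, of which $\lambda$ is not an eigenvalue, contributes
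\begin{equation}\label{schur}
-\rank G(\lambda)_{Y,\,\I_t\setminus X}\le0 ,
\end{equation}
where $X$ and $Y$ are restricted to that component.

Fix $X\subseteq\I\setminus S$. We first observe that
\begin{equation}\label{escape}
\text{every nonempty }Y\supseteq N(X)\text{ contains an output $y$ with }\I(y)\not\subseteq X .
\end{equation}
Otherwise no edge of $\mathcal D$ enters $Y$. Then $Y$ contains a non-top linked SCC whose root set lies in $X$, contrary to (a). By \eqref{schur} and \eqref{escape}, if $N(X)\ne\emptyset$ then $\delta_\lambda(X,N(X))\le-1$ for all but finitely many $\lambda$.

We claim that $\delta_\lambda(X,N(X))\le0$ for every $\lambda$. By (b) and \eqref{schur}, we need only consider $\lambda\notin\Lambda$ that is an eigenvalue of a component, which is then unique. By Assumption~\ref{A1}, that component contributes at most $1$, and at most $0$ unless all its ports lie in $X$. If they all do, apply \eqref{escape} to the union of $N(X)$ and its outputs. The resulting $y$ lies in $N(X)$ and belongs to another component, which contributes at most $-1$. This proves the claim.

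Now let $W$ be a complex gain matrix for which the Hautus test fails. There are $\lambda$ and $z\ne0$ with $z^T(\lambda\mathbb I-A-BWC)=0$ and $z^TB_S=0$. Let $X\subseteq\I\setminus S$ be the support of $B^Tz$, and let $Y=N(X)$. The vector $\eta=W^TB^Tz$ is supported on $Y$, and $(z,-\eta_Y)$ lies in the left kernel of $R_\lambda(X,Y)$. This kernel has dimension $|Y|+\delta_\lambda(X,Y)$. In particular $Y\ne\emptyset$.

For fixed $X$, the kernel has dimension at most $|Y|$ for every $\lambda$, and at most $|Y|-1$ for all but finitely many $\lambda$. Hence the possible triples $(\lambda,z,\eta)$, up to scaling of $(z,\eta)$, form a constructible set of dimension at most $|Y|-1$. For each triple, $W^TB^Tz=\eta$ imposes $|Y|$ independent linear equations on the gains. Indeed, the equation for $y\in Y$ involves only the links leaving $y$, and at least one of them has a nonzero coefficient. So the failing $W$ lie in a proper algebraic subset, whose real points form a null set. Fubini's theorem completes the proof.
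\end{proof}

\begin{lemma}\label{gadget}
For each $\mu\in\Lambda^*$ there is a network $\Gamma_\mu$, not necessarily satisfying Assumption~\ref{A2}, with a set of ports $X_\mu$, a set of outputs $Y_\mu=N(X_\mu)$ and an output $y_\mu$ such that
\begin{equation}\label{g1}
\delta_\mu(X_\mu,Y_\mu)=1,\qquad \delta_\mu(\emptyset,\{y_\mu\})=-1 .
\end{equation}
Moreover, for every set $X$ of its ports and every $\lambda\in\Lambda^*\setminus\{\mu\}$,
\begin{equation}\label{g2}
\delta_\lambda(X,N(X))\le0,\qquad \delta_\mu(X,N(X))\le1,\qquad \delta_\mu(X,N(X)\cup\{y_\mu\})\le0 .
\end{equation}
\dia
\end{lemma}

\begin{proof}
The pole $\mu$ is not dominated by $\Lambda^*\setminus\{\mu\}$. By Farkas' lemma, there is an integer vector $m\ge0$ with $m^T\delta_\mu>0$ and $m^T\delta_\lambda\le0$ for all $\lambda\in\Lambda^*\setminus\{\mu\}$. For each configuration $(t,X,Y)$, take $m(t,X,Y)$ components of type $t$, and mark $X$ and $Y$ in each of them. Let $X_\mu$ and $Y_\mu$ collect the marked ports and outputs. Then $\delta_\lambda(X_\mu,Y_\mu)=m^T\delta_\lambda$ for all $\lambda$. In particular $X_\mu\ne\emptyset$.

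Add the remaining outputs to $Y_\mu$ one at a time. By Lemma~\ref{props}, no defect increases, and the defect at $\mu$ falls in steps of at most one to a nonpositive value. Stop just before it reaches zero, and let $y_\mu$ be the next output. This gives \eqref{g1} and $\delta_\mu(X_\mu,Y_\mu\cup\{y_\mu\})=0$.

Link each output in $Y_\mu$ to each port in $X_\mu$, and link every output to each port outside $X_\mu$. If $X\not\subseteq X_\mu$, then $N(X)$ contains all outputs, and \eqref{g2} follows from Lemma~\ref{props}(2). If $\emptyset\ne X\subseteq X_\mu$, then $N(X)=Y_\mu$, and \eqref{g2} follows from monotonicity in $X$. The case $X=\emptyset$ is trivial.
\end{proof}

\subsection{Solution to $\mathcal P_1$ and $\mathcal P_2$ when $\Delta\le1$}

Since the library is fixed, the defects and the set $\Lambda^*$ form a table of constant size. For $\lambda\in\Lambda^*$, let
\[
\mathcal M_\lambda=\{T\subseteq\I:\ \delta_\lambda(X,N(X))\le0\text{ for all }X\subseteq T\}.
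\]
Algorithm~\ref{alg} optimizes over the set $T$ of ports that are left without an actuator.

\begin{algorithm}
\caption{Solution to $\mathcal P_1$ and $\mathcal P_2$ when $\Delta\le1$}\label{alg}
\textbf{Input:} A network and a cost vector $c$.

\textbf{Output:} An optimal placement.

\textbf{1.} Compute the root sets. Let $\mathcal R$ be the family of sets of ports that contain no root set.

\textbf{2.} Set $w_i=c_i$ for $\mathcal P_2$, and $w_i=c_i+1+\sum_jc_j$ for $\mathcal P_1$.

\textbf{3.} By weighted matroid intersection, find a set $T$ of maximum weight that belongs to both $\mathcal R$ and $\mathcal M=\bigcap_{\lambda\in\Lambda^*}\mathcal M_\lambda$. If $\Lambda^*$ is empty, $\mathcal M$ contains all sets.

\textbf{4.} Return $\I\setminus T$.
\end{algorithm}

\begin{theorem}\label{easy}
Let Assumptions~\ref{A1} and~\ref{A2} hold. If $\Delta\le1$, then Algorithm~\ref{alg} solves $\mathcal P_1$ and $\mathcal P_2$ in deterministic polynomial time. For any $\Delta$, problem $\mathcal P_2$ can be approximated in polynomial time within the factor $1+\ln(\Delta+1)$.\dia
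\end{theorem}

\begin{proof}
By Lemma~\ref{crit}, $S$ is feasible if and only if $\I\setminus S\in\mathcal R\cap\mathcal M$. By Lemma~\ref{roots}, $\mathcal R$ is a partition matroid. The map $X\mapsto r_\lambda(X\cup N(X))$ is a polymatroid function, so by F1 each $\mathcal M_\lambda$ is a matroid with a polynomial independence test.

If $i$ is not active at $\lambda$, then Lemma~\ref{props} gives
\[
\delta_\lambda(X,N(X))=\delta_\lambda(X\setminus\{i\},N(X))\le\delta_\lambda\big(X\setminus\{i\},N(X\setminus\{i\})\big).
\]
So membership of $T$ in $\mathcal M_\lambda$ depends only on the ports of $T$ that are active at $\lambda$. If $\Delta\le1$, different essential poles have disjoint sets of active ports. Then $\mathcal M$ is a direct sum of matroids, and Step~3 is polynomial by F1. The weights for $\mathcal P_1$ order placements first by cardinality and then by cost.

For general $\Delta$, let $f(S)$ be the number of distinct root sets met by $S$, plus the sum over $\lambda\in\Lambda^*$ of the rank of $S$ in the dual of $\mathcal M_\lambda$. A set is independent exactly when its complement spans the dual. Hence $S$ is feasible if and only if $f(S)=f(\I)$. A port that is not active at $\lambda$ has rank zero in the dual of $\mathcal M_\lambda$. Thus $f(\{i\})\le\Delta+1$, and F2 applies.
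\end{proof}

\subsection{Hardness of $\mathcal P_1$ and $\mathcal P_2$ when $\Delta\ge2$}

An instance of \emph{partite cover} consists of disjoint sets $U_0,\dots,U_\Delta$ and a family $\mathcal F$ that covers their union. Each $F\in\mathcal F$ has exactly one element in $U_0$ and at most one in each other $U_j$. The goal is to find a smallest subfamily that still covers the union.

\begin{lemma}\label{red}
Let $\Delta\ge1$. From an instance of partite cover one can build, in polynomial time, a network satisfying Assumption~\ref{A2} with the following properties. Every cover yields a feasible placement of the same size. Every feasible placement $S$ yields, in polynomial time, a cover of size at most $|S|$.\dia
\end{lemma}

\begin{proof}
Choose a type $t_0$ with a port $i_0$ that is active at distinct poles $\lambda_1,\dots,\lambda_\Delta\in\Lambda^*$. We say that an output \emph{feeds} a subnetwork if it is linked to all input ports of that subnetwork. The network is built as follows.
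\begin{itemize}
\item Each $F\in\mathcal F$ has a \emph{selector}. This is one component of type $t_0$, fed by all its own outputs.
\item Each $e\in U_j$ with $j\ge1$ has a \emph{detector}. This is a copy of $\Gamma_{\lambda_j}$, fed by all outputs of the selectors of the sets $F\ni e$.
\item Each $F\in\mathcal F$ has $\Delta$ \emph{filters}. Filter $j$ consists of two copies $\Gamma,\Gamma'$ of $\Gamma_{\lambda_j}$, with distinguished outputs $y,y'$, where $y$ feeds $\Gamma'$ and $y'$ feeds $\Gamma$. The output $y$ also feeds the copy $\Gamma$ of filter $j+1$, or the selector of $F$ if $j=\Delta$. The filters and the selector form the \emph{chain} of $F$.
\item For each $e\in U_0$, the chains of the sets $F\ni e$ are arranged in a \emph{ring}. One output of each selector feeds the copy $\Gamma$ of filter $1$ in the next chain.
\end{itemize}
Every port receives a link, so Assumption~\ref{A2} holds. The filters let one actuator reach its whole ring, but prevent it from serving the detectors attached to other selectors.

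\emph{From a cover to a placement.} Actuate the port $i_0$ in the selector of each set of the cover. An output that feeds a subnetwork has an edge in $\mathcal D$ to each output of that subnetwork. Each ring contains an actuated selector, so all outputs of the rings and detectors are reached. This gives condition (a) of Lemma~\ref{crit}.

To check (b), fix $\lambda\in\Lambda^*$. Deleting links can only increase $\delta_\lambda(X,N(X))$, so we may delete links first. Keep the links inside each selector, filter and detector. If $\lambda=\lambda_j$, also keep, for each $e\in U_j$, the links to its detector from one actuated selector. Different elements of $U_j$ use different selectors. Delete all other links. The defect is additive over the resulting pieces, which are of four kinds.
\begin{itemize}
\item In an isolated selector, $N(X)$ contains all outputs whenever $X\ne\emptyset$. The defect is at most $0$.
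\item In a detector or filter built from $\Gamma_\mu$ with $\mu\ne\lambda$, the defect is at most $0$ by \eqref{g2}.
\item Consider a filter built from $\Gamma_\lambda$. If $X$ meets both copies, then $y,y'\in N(X)$, and each copy contributes at most $0$ by \eqref{g2}. If $X$ meets exactly one copy, that copy contributes at most $1$, and the other contributes $-1$ by \eqref{g1}.
\item Consider an actuated selector joined to a detector built from $\Gamma_\lambda$. If $X$ misses the detector, the first case applies. Otherwise $N(X)$ contains all outputs of the selector. Since $i_0\notin X$ and $i_0$ is active at $\lambda$, the selector contributes at most $-1$. The detector contributes at most $1$.
\end{itemize}
Hence the placement is feasible.

\emph{From a placement to a cover.} Let $S$ be feasible. For each port of $S$ in the chain of a set $F$, choose $F$. For each port of $S$ in the detector of an element $e$, choose any set containing $e$. This chooses at most $|S|$ sets. No link enters a ring from outside, so each ring contains a root set. By (a), the chosen sets cover $U_0$.

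Suppose that some $e\in U_j$ with $j\ge1$ is not covered, and put $\mu=\lambda_j$. Then there is no actuator in the detector of $e$ or in the chain of any $F\ni e$. Form a pair $(X,Y)$ by taking $(X_\mu,Y_\mu)$ in the detector and, in each of these chains,
\begin{itemize}
\item the pair $(X_\mu,Y_\mu)$ in the copy $\Gamma'$ of filter $j$;
\item the output $y$ in the copy $\Gamma$ of filter $j$;
\item all ports and outputs of the later filters and of the selector.
\end{itemize}
By construction, $X\cap S=\emptyset$ and $N(X)\subseteq Y$. By \eqref{g1} and Lemma~\ref{props}(2), the three items contribute $1$, $-1$ and $0$ to $\delta_\mu(X,Y)$, while the detector contributes $1$. Therefore $\delta_\mu(X,N(X))\ge\delta_\mu(X,Y)=1$, contrary to (b).
\end{proof}

\begin{theorem}\label{hard}
There are absolute constants $\varepsilon_0,K_0,\Delta_0>0$ such that the following holds for every library satisfying Assumption~\ref{A1} with $\Delta\ge2$. On networks satisfying Assumption~\ref{A2}, and with all costs equal to one, $\mathcal P_1$ and $\mathcal P_2$ are NP-hard to approximate within $1+\varepsilon_0$. If $\Delta\ge\Delta_0$, they are NP-hard to approximate within $\frac12\ln\Delta-K_0\ln\ln\Delta$.\dia
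\end{theorem}

\begin{proof}
With unit costs, both problems ask for a smallest feasible placement. By Lemma~\ref{red}, it suffices to prove the bounds for partite cover.

An instance of F4 in which every element lies in a triple is an instance of partite cover, with $U_j=\emptyset$ for $j>2$. If there are $q$ disjoint triples, they form a cover. Conversely, list the triples of a cover of size $(1+\gamma)q$. They contain $3\gamma q$ repeated occurrences of elements, so at most $3\gamma q$ of them meet an earlier triple. The others are disjoint and number at least $(1-2\gamma)q$. This gives the first bound with $\varepsilon_0=\varepsilon/2$.

For the second, let $b=\lfloor\sqrt{\Delta-1}\rfloor$ and take a graph of maximum degree at most $b$. Greedily color its vertices with $b^2+1\le\Delta$ colors so that vertices at distance at most two have different colors. Let $U_1,\dots,U_\Delta$ be the color classes, and let $U_0$ consist of one new element. Let $\mathcal F$ consist of the closed neighborhoods, each with the new element added. Covers correspond to dominating sets, and F5 applies.
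\end{proof}

The integer $\Delta$ has a simple form in two common situations.

\begin{corollary}\label{cor}
\begin{enumerate}
\item Suppose that all types are SISO and that, for almost all parameters, they are minimal and have no zero in $\Lambda$. Let $P_\lambda$ be the set of types with fixed pole $\lambda$. Then $\Delta$ is the number of distinct inclusion-maximal sets $P_\lambda$, $\lambda\in\Lambda$. Thus $\mathcal P_1$ and $\mathcal P_2$ are polynomial if all types that have a fixed pole have one in common, and NP-hard otherwise.
\item Prescribe the dimensions of $k$ parameter-free types. For almost every choice of their matrices, $\Delta=k$. Thus both problems are polynomial for $k=1$ and NP-hard for $k\ge2$.\dia
\end{enumerate}
\end{corollary}

\begin{proof}
1) The only nonzero defects are $\delta_\lambda(t,\emptyset,\Ou_t)=-1$ for all $t$, and $\delta_\lambda(t,\I_t,\emptyset)=1$ for $t\in P_\lambda$. So every port is active at every pole. Condition \eqref{dom} says that $\sum_\lambda\theta_\lambda\le1$ and that $\sum_{\lambda:\,t\in P_\lambda}\theta_\lambda\ge1$ for all $t\in P_\mu$. It can be met exactly when $P_\mu\subseteq P_\lambda$ for some $\lambda\in\Lambda'$.

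2) For almost every choice, the types are minimal and have disjoint spectra, and no scalar channel has an invariant zero at any pole. Then both assumptions hold, and every port is active at every pole.

Fix $t$. The equation $\det(\lambda\mathbb I-A_t)=0$ defines an irreducible hypersurface in the joint space of all the matrices and $\lambda$. The vector $\delta_\lambda$ is constant outside a proper subvariety of this hypersurface. That subvariety projects into a proper algebraic subset of the space of matrices. Hence, almost always, all poles of $t$ have the same defect vector. This vector is positive at $(t,\I_t,\emptyset)$, where the vectors of the other poles vanish. So $\Lambda^*$ contains exactly one pole of each type.
\end{proof}

\subsection{Components Coupled by Kirchhoff's Laws}

Electrical and mechanical elements interact through conservation laws, which the directed links above do not model. In this subsection a type is a pair $(a_t,b_t)$ of coprime nonzero real polynomials, and a \emph{circuit} is a multigraph whose edges, called \emph{elements}, carry types from a finite library. An element $e$ has admittance $p_eb_e(s)/a_e(s)$, where $(a_e,b_e)$ is its type and $p_e>0$ is free.

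The currents $i$ lie in the space $\mathcal K$ of circulations, and the voltages $v$ lie in the space $\mathcal K^\perp$ of tensions. Each element can receive a parallel current source $j_e$ and a series voltage source $u_e$, each at its own cost:
\[
a_e(\tfrac{d}{dt})(i_e-j_e)=p_e\,b_e(\tfrac{d}{dt})(v_e-u_e).
\]
Sources that are not selected are zero. A selection is \emph{feasible} if, for almost all $p$, these equations pass the Hautus test. That is, they have full row rank in the variables $i\in\mathcal K$, $v\in\mathcal K^\perp$ and the selected sources whenever $d/dt$ is replaced by some $\lambda\in\mathbb C$. Problems $\mathcal P_1$ and $\mathcal P_2$ are defined as before.

The sets $\{t:a_t(\lambda)=0\}$ are the \emph{pole classes}, and the sets $\{t:b_t(\lambda)=0\}$ are the \emph{zero classes}. Let $\kappa$ be the least integer such that every type lies in at most $\kappa$ inclusion-maximal pole classes and in at most $\kappa$ inclusion-maximal zero classes. A \emph{block} of the circuit is a connected component of its cycle matroid. It is \emph{mixed} if it contains two elements whose admittances are not proportional.

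The role of inductor loops and capacitor cuts is classical~\cite{Recski}. The next lemma extends it to arbitrary types.

\begin{lemma}\label{ccrit}
A selection is feasible if and only if (a) every mixed block contains a source, and (b) every cycle whose types lie in one pole class contains a voltage source, and every nonempty cut whose types lie in one zero class contains a current source.\dia
\end{lemma}

\begin{proof}
We evaluate $a$ and $b$ at $\lambda$ and take products entrywise. The test fails at $\lambda$ exactly when there is $z\ne0$ such that $az\in\mathcal K^\perp$, $pbz\in\mathcal K$, $a_ez_e=0$ at the current sources, and $b_ez_e=0$ at the voltage sources. Call $\lambda$ \emph{critical} if it is a root of some $a_tb_t$.

A cycle that violates (b) gives such a vector, with entries $\pm1/(p_eb_e)$ on the cycle. A cut that violates (b) gives one with entries $\pm1/a_e$. Conversely, assume (b) and let $\lambda$ be critical. Choose the complex values $p_e=a_e/b_e$ where $a_eb_e\ne0$, and $p_e=1$ elsewhere. Since $\mathcal K$ is a real subspace,
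\[
0=\sum_e\overline{a_ez_e}\,p_eb_ez_e=\sum_{e:\,a_eb_e\ne0}|a_ez_e|^2 .
\]
So the circulation $pbz$ is supported on elements with $a_e=0$ and no voltage source. The tension $az$ is supported on elements with $b_e=0$ and no current source. Both vanish by (b), so $z=0$. The rank at $\lambda$ is thus full for one complex $p$, and hence for almost all real $p$.

Now let $\lambda$ be noncritical. The conditions on $z$ split over the blocks, so we may assume that its support $X$ lies in one block. The set $X$ contains no source. Let $r$ be the rank function of the cycle matroid and $E$ the set of elements. The circulations supported in $X$ have dimension $|X|-r(X)$, and the tensions supported in $X$ have dimension $r(E)-r(E\setminus X)$. Unless $X$ is the whole block, these dimensions sum to at most $|X|-1$. The values $(p_e)_{e\in X}$ are determined by $\lambda$ and the pair $(pbz,az)$ up to common scaling, so they lie in a set of dimension at most $|X|-1$. Hence, for almost all $p$, the test fails at a noncritical point exactly when the determinant of a block without sources has a noncritical root.

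By Laplace expansion, this determinant is $\sum_T\gamma_Th_T(\lambda)\prod_{e\in T}p_e$. Here $T$ ranges over the spanning trees of the block, the $\gamma_T$ are nonzero constants, and $h_T=\prod_{e\in T}b_e\prod_{e\notin T}a_e$. If the block is not mixed, all $h_T$ are proportional and all roots are critical. If it is mixed, two elements with nonproportional admittances lie on a common cycle. Two spanning trees then differ by exchanging them, so the $h_T$ are not all proportional. Divide the determinant by the greatest common divisor of the $h_T$. For almost all $p$, the quotient has positive degree and vanishes at no critical point, so it has a noncritical root.
\end{proof}

\begin{theorem}\label{circ}
For circuits over a fixed finite library, $\mathcal P_1$ and $\mathcal P_2$ are solvable in deterministic polynomial time if $\kappa\le2$, and $\mathcal P_2$ is NP-hard if $\kappa\ge3$. The first case includes every library in which all $a_t$ and $b_t$ have degree at most two.\dia
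\end{theorem}

\begin{proof}
Only maximal classes matter in Lemma~\ref{ccrit}. A type lies in at most $\deg a_t$ pole classes and at most $\deg b_t$ zero classes, which proves the last sentence.

\emph{The case $\kappa\le2$.} It suffices to solve $\mathcal P_2$, since $\mathcal P_1$ reduces to it as in Algorithm~\ref{alg}. Each block can be treated separately. For each maximal pole class, take an integer matrix whose columns are a basis of the circulations supported on the elements of that class. Assign the row of each such element to its voltage source. Treat zero classes, tensions and current sources in the same way. Let $V$ be the direct sum of the row spaces. Each source owns at most two vectors of $V$, and (b) says that the vectors of the selected sources span $V$.

If $V=0$, select the cheapest source if the block is mixed, and no source otherwise. If $V\ne0$, then (b) implies (a). For each $q=0,\dots,\dim V$, apply F3 in $V\oplus\mathbb Q^q$ to the following pairs. A source with two vectors gives the pair formed by them. In addition, each vector of each source is paired with its own Vandermonde vector in $\mathbb Q^q$, so that any $q$ of these extra vectors are independent. Each pair has the cost of its source.

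A basis made of pairs gives a spanning selection of no greater cost. Conversely, the vectors of a spanning selection contain a basis of $V$. This gives a basis made of pairs, of no greater cost, when $q$ is the number of sources that contribute exactly one vector. So the best result over all $q$ is optimal.

\emph{The case $\kappa\ge3$.} We reduce from finding the largest number of disjoint triples in $\mathcal F\subseteq U_1\times U_2\times U_3$, which is NP-hard by F4. Let $t_0$ be a type that lies in three maximal classes of the same kind. For each $F\in\mathcal F$, create an element $e_F$ of type $t_0$ with two new endpoints.

Suppose first that these are pole classes $P^1,P^2,P^3$. A \emph{$j$-wire} is a path with one element of each type in $P^j$. The only maximal pole class that contains all its types is $P^j$. For each $x\in U_j$, create two nodes. For every $F\ni x$, join one of them to each endpoint of $e_F$ by a $j$-wire. The cycles whose types lie in one pole class are then exactly those formed by four $j$-wires and two elements $e_F,e_{F'}$ whose triples share an element of $U_j$.

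Make all current sources free. Let voltage sources cost $1$ on the elements $e_F$ and $|\mathcal F|+1$ elsewhere. We may select all current sources, and an optimal selection has voltage sources only on the elements $e_F$. By Lemma~\ref{ccrit}, such a selection is feasible exactly when the triples without a voltage source are disjoint. The optimum is therefore $|\mathcal F|$ minus the largest number of disjoint triples.

Suppose next that they are zero classes. List all maximal zero classes as $Z^1,\dots,Z^h$, with $t_0$ in the first three. An \emph{$l$-bundle} is a parallel connection of one element of each type in $Z^l$. A \emph{$j$-switch} is a series connection of one $l$-bundle for each $l\ne j$. When the elements with types in $Z^l$ are deleted, a $j$-switch stays connected if $l=j$. Otherwise it falls into two connected pieces, one at each terminal.

Add a ground node. For $j\le3$ and $x\in U_j$, join the elements $e_F$ with $F\ni x$ by $j$-switches into one cycle through the ground. For $j>3$, join both endpoints of every $e_F$ to the ground by $j$-switches. Use the previous costs with the two kinds of sources interchanged.

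Condition (b) for $Z^j$ says that the circuit stays connected after deleting the elements that have a type in $Z^j$ and no current source. For $j>3$ this always holds. For $j\le3$ it holds exactly when each cycle for $U_j$ has at most one $e_F$ without a current source. So again the triples without a source of cost $1$ must be disjoint, and the optimum is the same as before.
\end{proof}

\section{Illustrative Examples}\label{ex}

Consider the library of SISO types
\[
g_1(s)=\frac{s+2}{s(s+1)},\qquad g_2(s)=\frac{s+1}{s(s+2)} .
\]
We list the defects at $(t,\I_t,\emptyset)$ for $t=1,2$, followed by those at $(t,\emptyset,\Ou_t)$:
\[
\delta_0=(1,1,-1,-1),\qquad\delta_{-1}=(1,0,-1,0),\qquad\delta_{-2}=(0,1,0,-1).
\]
No pole dominates another on its own, but $\delta_0=\delta_{-1}+\delta_{-2}$. So $\Lambda^*=\{-1,-2\}$. Each type is active at only one of these poles, and $\Delta=1$. By Hall's theorem, condition (b) of Lemma~\ref{crit} says that the unactuated components can be assigned distinct in-neighbors of their own type.

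Take components $1,2,3$ of type $g_1$ and components $4,5$ of type $g_2$. Let the links be $2\to1$ and $1\to2\to3\to4\to5$, and let $c=(5,1,2,3,4)$. The only root set is $\{1,2\}$. The pole $-1$ requires an actuator in $\{1,3\}$, and the pole $-2$ requires one at $4$. The solution to $\mathcal P_1$ is $\{1,4\}$, of cost $8$. The solution to $\mathcal P_2$ is $\{2,3,4\}$, of cost $6$. Replacing the components by integrators would suggest that $\{1\}$ is feasible, which misses the cancellation between components $3$ and $4$.

The library $\{1/s,\,1/(s+1)\}$ has $\Delta=2$ by Corollary~\ref{cor}. Thus sparsest actuation is NP-hard for dynamics matrices $D+W$, where $W$ is a structured matrix and $D$ is diagonal with entries $0$ and $-1$.

Finally, input and output design can differ in complexity on the same networks. Take the single type $A_t=\operatorname{diag}(0,-1)$, $B_t=[1\ \ 1]^T$, $C_t=\mathbb I$. Its port is active at both poles. Both defects equal $1$ at $(t,\I_t,\emptyset)$, whereas at $(t,\emptyset,\{y_2\})$ we have $\delta_0=0$ and $\delta_{-1}=-1$. So $0$ is not dominated by $-1$, and by symmetry $-1$ is not dominated by $0$. Hence $\Delta=2$, and actuator placement is NP-hard. In the transposed type each port is active at only one pole, so sensor placement is polynomial by Remark~\ref{dual}.

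\section{Conclusions and Further Research}\label{concl}

Under Assumptions~\ref{A1} and~\ref{A2}, the complexity of minimum cost placement in a network of linear components is decided by a finite computation on the component library. The problem is a weighted matroid intersection when each port is active at no more than one essential pole, and it is NP-hard otherwise. For circuits of two-terminal elements, weighted linear matroid parity solves every case of $\mathcal P_2$ that is not NP-hard.

Several questions remain. Our bounds on the approximation ratio differ asymptotically by a factor of two. Without Assumption~\ref{A2}, an unconnected port can lie in several root sets, and we have not classified that case. Nor have we treated multiport elements coupled by Kirchhoff's laws.

\end{document}
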